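# One Record Can Steer CART: Tight Conditional Lower Bounds for the *pMSE* Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *pMSE* mechanism of Snoke and Slavković privately chooses a synthesis model by asking how well a classification tree separates synthetic rows from original ones. Its privacy proof needs optimal trees, whereas practice relies on greedy CART. We determine the price of polynomial running time, in the worst case over data, synthesis models and CART settings. The tool is a construction in which one record dictates the tree that greedy CART grows, despite the sampling noise in the synthetic data.

Consider choosing one of $K$ given models, with $K,\epsilon,\delta$ fixed, and measure the greedy *pMSE* of the choice in excess of the smallest optimal-tree *pMSE*. The *pMSE* mechanism has excess $O(\log K/(\epsilon n))$. Unless NP ⊆ P/poly, the best limiting excess of a polynomial-time $(\epsilon,\delta)$-differentially private mechanism is exactly
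$$\frac{(K-1)(1-\delta)}{4(e^\epsilon+K-1)},$$
and randomized response attains it. Unless NP ⊆ BPP, every polynomial-time rule that fits at least as well as greedy CART, with trees at most a constant factor deeper, has sensitivity arbitrarily close to $1/4$ for infinitely many $n$. Optimal trees have sensitivity at most $1/n$. We also give conditional lower bounds for fixed depths and for other classifiers with descriptions of $o(n)$ bits.

## 1 Introduction

Synthetic data are often judged by stacking them on the original data and fitting a classifier to tell the two apart. The propensity score mean-squared error, or *pMSE* (Woo et al., 2009), is $0$ when the classifier finds no difference and $1/4$ when it separates the datasets perfectly. Snoke and Slavković (2018) use its expected value as the quality function of an exponential mechanism. For globally optimal trees they prove a sensitivity bound of $1/n$, which gives differential privacy (DP).

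Optimal trees are expensive, so their experiments use greedy CART (Breiman et al., 1984). It violates the bound in up to 2.5% of their simulations. They identify the cost of securing the bound as their main limitation, and point to better tree optimization, privately fitted trees and stronger classifiers as directions for improvement.

The hardness of finding optimal trees does not rule out a repair. It would be enough to have a stable rule that does as well as *greedy* CART. The optimal tree is such a rule, and without the stability requirement the task is easy. We show that, under standard complexity assumptions, speed and stability cannot both be had.

All of our lower bounds are worst-case statements over binary data with a growing number of columns and over synthesis models. We prove four things.

1. One record can make greedy CART grow any tree of a prescribed shape, after we copy columns and add a small fraction of auxiliary rows that do not depend on the chosen tree. This result is unconditional.
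2. Unless NP ⊆ P/poly, randomized response is an asymptotically optimal polynomial-time replacement for the *pMSE* mechanism on a fixed number of candidate models. Its error does not vanish as $n$ grows.
3. Unless NP ⊆ BPP, polynomial-time rules that match greedy CART with trees of comparable depth have the largest possible sensitivity in the limit superior. Under randomized Gap-ETH, avoiding this takes time with an exponent linear in the depth, as in exhaustive search.
4. A stable polynomial-time rule that matches greedy CART with any classifier of $o(n)$ bits would give a polynomial-time algorithm for learning trees of logarithmic depth under every distribution.

Section 2 fixes notation and reviews earlier work. Section 3 gives the construction. Sections 4 and 5 state the lower bounds, and Section 6 discusses their scope. Proofs are in the appendices.

## 2 Differential Privacy and CART Preliminaries

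The original data $X$ and the synthetic data $X^s$ each have $n$ rows in $\{0,1\}^q$. A *generator* $g$ is a distribution on $\{0,1\}^q$ from which the rows of $X^s$ are drawn independently. Two original datasets are *neighbors* if they differ in at most one row.

**Definition 1** (see Dwork and Roth, 2014). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(X)\in E)\le e^\epsilon\Pr(\mathcal M(X')\in E)+\delta$ for all neighbors $X,X'$ and all events $E$.

A *cell* is a set of rows specified by testing some columns. If it holds fractions $\mu$ of $X$ and $\nu$ of $X^s$, its *imbalance* is $d=\mu-\nu$ and its *mass* is $m=\mu+\nu$. Put $r=d/m$ and $F=d^2/m$, with $F=0$ on an empty cell. A tree that predicts by leaf frequencies has
$$pMSE=\frac18\sum_{\text{leaves}}F .$$
We have $F\le|d|$, and by Cauchy–Schwarz, splitting a cell never lowers the sum. With $\psi(r)=2r-r^2$, which is increasing on $[-1,1]$,
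$$\frac{\partial F}{\partial\mu}=\psi(r),\qquad \frac{\partial F}{\partial\nu}=\psi(-r),\qquad |\psi|\le3. \tag{1}$$

For a split of a node, let $J$ be the sum of $F$ over the two sides. Maximizing $J$ is the same as minimizing the Gini Index.

**Definition 2.** *Greedy CART* with depth limit $D$ and threshold $\kappa\in(0,1)$ takes, at each node of depth less than $D$, a column maximizing $J$. It makes the split if the *pMSE* rises by at least $\kappa$. Ties may be broken by any fixed efficient rule. Write $G(X,X^s)$ for the resulting *pMSE*, and $O_D(X,X^s)$ for the largest *pMSE* of a tree of depth at most $D$. Their expectations over $X^s$ are $u_G(X,g)\le u_O(X,g)$.

The threshold plays the role of the complexity parameter. By (1), replacing one row changes the *pMSE* of a fixed tree by less than $1/n$. Hence $O_D$ and $u_O$ have sensitivity at most $1/n$, which is the bound of Snoke and Slavković. Their mechanism selects $g$ with probability proportional to $\exp(-\epsilon n\,u_O(X,g)/2)$, and it is $(\epsilon,0)$-DP (McSherry and Talwar, 2007).

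Our lower bounds do not come from small samples. Fix an arbitrary constant $a\ge1$, and call an input *admissible* if $n\ge(qD/\kappa)^a$. Algorithms need only meet their requirements on admissible inputs.

We use two published hardness results.

**Proposition 1** (Feige et al., 2004). *For every constant $\Gamma\ge1$ there is $\rho>0$ such that, given a set system and an integer $\ell$, it is NP-hard to distinguish these cases:*

- *Yes: some $\ell$ sets cover the universe.*
- *No: any $\Gamma\ell$ or fewer sets leave at least a fraction $\rho$ of it uncovered.*

**Proposition 2.** *Fix $\Gamma\ge1$. Given vectors $v_1,\dots,v_p$ and a target over $\mathbb F_2$, consider distinguishing a target that is a sum of at most $k$ of the vectors from one that is not a sum of at most $\Gamma k$ of them. This problem is W[1]-hard with parameter $k$ (Bhattacharyya et al., 2021). Under randomized Gap-ETH, it has no randomized algorithm with running time $f(k)N^{o(k)}$ on inputs of length $N$ (Manurangsi, 2020).*

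This is the parity-check form of the nearest codeword problem. Randomized Gap-ETH asserts that, for some constant gap, satisfiable 3-CNF formulas cannot be distinguished in randomized subexponential time from those in which every assignment violates that fraction of the clauses.

### 2.1 Review of Related Methods

Friedman and Schuster (2010) bound the sensitivity of the Gini Index and choose splits privately. Seeman et al. (2021) address a different obstacle to the *pMSE* mechanism, the difficulty of sampling from exponential mechanisms. That obstacle is absent here, because we use a constant number of candidates.

The instability of CART has long been recognized (Breiman, 1996). Drews et al. (2020) certify trees against data poisoning, and Calzavara et al. (2024) give heuristic attacks. Cummings and Durfee (2020) study the cost of replacing an arbitrary function by one of low sensitivity. We know of no earlier lower bound on stable replacements for CART itself.

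The closest lower bounds for private synthesis are those of Dwork et al. (2009) and Ullman and Vadhan (2011). They use cryptography and exponentially many possible outputs. For their accuracy measures, an efficient private choice between two given candidates is easy when there are polynomially many queries. Our bound already holds for two candidates, uses a worst-case assumption, and identifies the exact limiting error.

Several ingredients are borrowed. Encoding set cover in a tree and amplifying by parity follows Hancock et al. (1996) and Koch et al. (2023). The encoding of the nearest codeword problem follows Koch et al. (2024). That parity hides a signal from greedy splits is folklore. The advice argument for Theorem 2 adapts the tournament argument of Ko (1983) and its extension to tuples (Amir et al., 2003). The new ingredient is the steering construction.

## 3 Steering Greedy CART via a Single Record

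### 3.1 Defining Templates and Programs

Let $\mathcal D$ be any distribution of pairs $(x,y)\in\{0,1\}^p\times\{0,1\}^K$, with $p\ge2$. The *value* of a tree $T$ for the label $y_i$ is
$$V_i(T)=\tfrac14\,\mathbb E\Big[\big(\mathbb E[(-1)^{y_i}\mid\text{leaf}]\big)^2\Big].$$
It equals $1/4$ when the leaf determines $y_i$. Let $V_i^*(D)$ be the largest value of a tree of depth at most $D$ that tests coordinates of $x$ and labels other than $y_i$.

A *template* is a binary tree with $L\ge1$ internal nodes and height $h$, together with a map $\tau$ from its $2L+1$ nodes to *registers* $1,\dots,k$, where $k\le L$. A *program* is a vector $w\in\{1,\dots,p\}^k$. Write $w(v)=w_{\tau(v)}$. The program defines the tree $T_w$ that tests $x_{w(v)}$ at each internal node $v$.

### 3.2 Constructing the Original and Synthetic Data

We use groups of $p$ columns $A_t$ and $B_t$ for each register $t$, and $S_v$ for each node $v$. There are also single columns $C_v$ for each node, and $Z_1,\dots,Z_K$. Thus $q=O(Lp+K)$. Unspecified entries are always zero.

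To form a *main row*, draw $(x,y)\sim\mathcal D$ and an independent fair bit $z$. Set $S_v=x$ at internal nodes, $S_v=(z,\dots,z)$ at leaves, and $Z_j=z\oplus y_j$ for all $j$.

Let $\xi\in\{0,1\}^p$ have pairwise independent fair coordinates and at most $2p$ possible values. For example, take $\xi_j$ to be the inner product modulo 2 of a uniform binary vector with the binary expansion of $j$. For $\sigma\in\{0,1\}$, the random row $R_v(\sigma)$ has

- $B_{\tau(v)}=\xi$ and $S_v=\xi\oplus(\sigma,\dots,\sigma)$;
- for each proper ancestor $v'$ of $v$, all entries of $S_{v'}$ equal to the branch, $0$ or $1$, that leads toward $v$.

We write $R_v(\sigma)+C_{v'}$ for this row with $C_{v'}$ set to $1$, and $v^-$ for the parent of $v$.

Given a rational accuracy $\gamma\in(0,1)$, put
$$\alpha=\frac{\gamma}{2000L^3},\qquad \beta=6(2L+1)\alpha,\qquad D_0=2k+2h+2,\qquad \kappa_0=\frac{\alpha^2}{20}.$$
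Table 1 defines an original population $P$ and generators $g_1,\dots,g_K$ as mixtures.

**Table 1.** Mixture weights.

| Component | Under $P$ | Under $g_i$ |
|---|---|---|
| Trigger of $v$ | $\alpha$ on $R_v(1)+C_v$ | $\alpha$ on $R_v(0)+C_v$ |
| Mask of $v$, for $v$ not the root | $\alpha$ on $R_v(0)+C_{v^-}$ | $\alpha$ on $R_v(1)+C_{v^-}$ |
| Ballast of $v$ | $2\alpha$ on each of $R_v(0),R_v(1)$ | the same |
| First pacer of $t$: the row with $A_t$ all ones | $0$ | $2\beta$ |
| Second pacer of $t$: the row with $B_t$ all ones | $3\beta$ | $\beta$ |
| The zero row | $50k^2\beta$ | $50k^2\beta$ |
| Main rows | $1-\lambda$ | $1-\lambda$, with $Z_i$ flipped |

The auxiliary components have the same total weight $\lambda$ in both columns, and $\lambda\le54k^2\beta\le\gamma/2$.

Let $s=\lceil n^{2/3}\rceil$. For each $t$ and $j$, the *seed block* $(t,j)$ consists of $s$ copies of the row with $B_{t,j}=1$ and $A_{t,j'}=1$ for all $j'\ne j$. The dataset $X^-$ consists of all seed blocks and $n-kps-1$ independent draws from $P$.

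One row remains. Let $X_0$ be $X^-$ with a zero row appended. Let $X_w$ be $X^-$ with the *steering row* appended, which has $A_{t,j}=1$ exactly when $j\ne w_t$. The datasets $X_0$ and $X_w$, over all programs $w$, are pairwise neighbors.

**Theorem 1.** *Fix $i$, and draw $X^s$ from $g_i$ independently of $X^-$.*

*(a) Suppose $n$ exceeds a fixed polynomial in $p,L,K,1/\gamma$. With probability at least $1-1/n$, for every program $w$, every $D\ge D_0$ and every $\kappa\le\kappa_0$,*
$$G(X_w,X^s)\ge V_i(T_w)-\gamma .$$

*(b) Let $D'\ge D_0$. Suppose $n$ exceeds a fixed polynomial in $p,L,K,1/\gamma,D'$ and $\min\{2^{D'},|\operatorname{supp}\mathcal D|\}$. With probability at least $1-1/n$, every $X$ obtained by appending a row to $X^-$ satisfies*
$$O_{D'}(X,X^s)\le V_i^*(D')+\gamma .$$

The proof is in Appendix A. The pacers force the first $2k$ splits onto the $A$ and $B$ columns. The columns of $A_t$ agree on all randomly drawn rows, so the steering row chooses among them however the sample falls. This choice keeps one seed block, which is large enough to outweigh sampling noise and select $B_{t,w_t}$.

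After those splits, each trigger correlates with exactly the column that the program requests. Its mask cancels that correlation until the parent node has been processed. The bit $z$ hides the signal in the main rows until the whole of $T_w$ has been grown.

## 4 Theoretical Results for Choosing a Synthesis Model

A *selection mechanism* receives $X,D,\kappa$ and public generators $g_1,\dots,g_K$, each given as a list of rows with rational probabilities. It returns an index $I$. Its *excess* is
$$\mathbb E\,u_G(X,g_I)-\min_i u_O(X,g_i).$$
Let $e_n$ be the supremum of the excess over admissible inputs with $n$ rows.

This criterion is lenient, since the output faces only greedy CART while the benchmark faces optimal trees. Without privacy, one can estimate each $u_G(X,g_i)$ and take the smallest, giving vanishing excess in polynomial time. Without a time limit, the *pMSE* mechanism has $e_n\le2\log K/(\epsilon n)$, by $u_G\le u_O$ and the usual expected-loss bound for the exponential mechanism.

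**Theorem 2.** *Fix $K\ge2$, $\epsilon\ge0$ and $\delta\in[0,1)$, and put*
$$R=\frac{(K-1)(1-\delta)}{e^\epsilon+K-1}.$$
*Unless NP ⊆ P/poly, every polynomial-time $(\epsilon,\delta)$-DP selection mechanism has $\limsup_n e_n\ge R/4$. Randomized response applied to the non-private greedy choice is polynomial-time and $(\epsilon,\delta)$-DP, and it has $e_n\le R/4+o(1)$.*

The proof is in Appendix B. Nothing is assumed about how the mechanism works, and it need not fit trees at all. For two generators and $\delta=0$, the best limiting excess is $1/(4(1+e^\epsilon))$. For large $K$ it approaches $1/4$, the entire range of the *pMSE*.

Randomized response (Warner, 1965) is private even when *every* row changes. In the worst case, therefore, an efficient mechanism gains nothing from having to protect only one row out of $n$.

## 5 Theoretical Results for the Sensitivity Bound

A *tree rule* is a possibly randomized algorithm that receives $X,X^s,D,\kappa$ and returns a tree of depth at most $\Lambda D$, for a fixed integer $\Lambda\ge1$. Its *score* is the *pMSE* of that tree. Let $u(X,g)$ be the expected score, over both $X^s$ and the rule's randomness. Let $\Delta_n$ be the supremum of $|u(X,g)-u(X',g)|$ over generators, admissible settings and neighbors with $n$ rows.

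**Definition 3.** For constants $\gamma,c>0$, a rule is *$(\gamma,c)$-competitive* if its expected score is at least $c$ on every admissible input with $G(X,X^s)\ge1/4-\gamma$.

This asks only that the rule notice some difference when greedy CART separates the datasets almost perfectly.

**Theorem 3.** *Fix $\Lambda,\gamma,c$.*

*(a) Unless NP ⊆ BPP, every polynomial-time $(\gamma,c)$-competitive tree rule has $\limsup_n\Delta_n\ge c$. Its output also fails to be $(\epsilon,\delta)$-DP in $X$, for all constants $\epsilon\ge0$ and $\delta<4c$.*

*(b) Under randomized Gap-ETH, both conclusions hold for $(\gamma,c)$-competitive tree rules with running time $f(D,\kappa)(nq)^{o(D)}$.*

*(c) Assume that no single polynomial exponent suffices to solve $k$-Clique, with randomization, for every fixed $k$. For every $b$ and every $c'<c$, there are constants $D$ and $\kappa>0$ with the following property. Any tree rule that is $(\gamma,c)$-competitive at this one setting and runs in time $O((nq)^b)$ has $\limsup_n\Delta_n>c'$ at this setting.*

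The proof is in Appendix C. A rule that fits at least as well as greedy CART is $(\gamma,1/4-\gamma)$-competitive for every $\gamma<1/4$. Under (a) or (b), it therefore has
$$\limsup_n\Delta_n=\tfrac14 .$$
This covers, for example, any polynomial-time optimizer that starts from the greedy tree and improves it within the depth limit. Exhaustive search over cells takes time $(2q)^D\operatorname{poly}(n,q)$ and has $\Delta_n\le1/n$. Under Gap-ETH, its exponent has the optimal order.

Methods such as smooth sensitivity (Nissim et al., 2007) instead bound the sensitivity near the observed data. For greedy CART, even a crude estimate of local sensitivity is hard.

**Corollary 1.** *Fix $\gamma\in(0,1/8)$. Unless NP ⊆ BPP, no polynomial-time algorithm distinguishes inputs on which every one-row replacement in $X$ changes $G$ by at most $\gamma$ from inputs on which some replacement changes it by at least $1/4-\gamma$.*

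Finally, let a rule return any classifier $f:\{0,1\}^q\to[0,1]$ that can be evaluated in polynomial time. Define its score as $1/4$ minus its mean-squared error in predicting which of the $2n$ rows are synthetic. For a tree with leaf frequencies, this equals the *pMSE*. Competitiveness and $\Delta_n$ are defined as before. We limit the description length to exclude memorizing $X^s$.

**Theorem 4.** *Suppose a polynomial-time $(\gamma,c)$-competitive rule returns classifiers of $o(n)$ bits and has $\limsup_n\Delta_n<c$. Then decision trees of depth $h$ on $p$ variables are PAC learnable under every distribution, in time polynomial in $p$, $2^h$ and the inverse error and failure probabilities.*

The proof is in Appendix D. The conclusion includes learning arbitrary functions of $h$ unknown coordinates. For that problem, known algorithms have an exponent linear in $h$ even under the uniform distribution; see Valiant (2015).

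## 6 Conclusions and Future Work

Under the stated assumptions, the computational limitation of the *pMSE* mechanism cannot be removed in general. Optimal trees give sensitivity $1/n$ and vanishing excess. Efficient tree rules that match greedy CART have sensitivity approaching $1/4$ along a sequence of sample sizes, and efficient selection mechanisms do no better than randomized response.

Our examples have strongly dependent columns, small stopping thresholds and very large samples. They do not predict behavior on the two-variable Gaussian data simulated by Snoke and Slavković. Nor do they exclude stable rules that give up competitiveness, such as trees with noisy split selection. Theorem 2 concerns choosing among supplied generators, as the *pMSE* mechanism does, and does not cover synthesizers free to leave the model. It would be useful to know whether one record can also steer CART when the generator must be Gaussian or have independent columns.

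## Appendix A: Proof of Theorem 1

**Step 1: Sampling error.** Take $D'=D_0$ for part (a). Consider the event that, in every cell defined by at most $D'$ tests, the numbers of sampled original rows and of synthetic rows are each within $n^{3/5}$ of their expectations. By Hoeffding's inequality, it fails with probability at most
$$4(2q+1)^{D'}\exp(-2n^{1/5})\le1/n .$$
We work on this event, which does not depend on the appended row.

The empirical fractions of each such cell are within
$$\eta=(kps+1)/n+n^{-2/5}$$
of its probabilities under $P$ and $g_i$. We take $n$ large enough that $\eta\le\alpha^2/1000$. By (1), each empirical $F$ is within $6\eta$ of its population value, and each $J$ is within $12\eta$.

Consequently, a population advantage of $\alpha^2/2$ in $J$ over another split survives sampling. A population increase of $\alpha^2/2$ over the parent passes the stopping rule, because $\alpha^2/2-18\eta>8\kappa_0$. Quantities below are population values unless stated otherwise.

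**Step 2: Cancellations.** Call a component *balanced* on a cell if it contributes zero to $d$. Table 1 gives four facts.

- (B1) Ballast and the zero row are balanced on every cell.
- (B2) Main rows are balanced on a cell that tests at most one column involving $z$, meaning a $Z$ column or an $S_v$ column of a template leaf. Under either distribution, such a column is a fair bit independent of $x$.
- (B3) The trigger and the mask of $v$ are each balanced on a cell that tests no column of $S_v$.
- (B4) For $v$ other than the root, its trigger and mask together are balanced on a cell that tests neither $C_v$ nor $C_{v^-}$.

**Step 3: Loading the program.** We show by induction that, following zero branches from the root, CART splits on all $A_{t,w_t}$ in some order, and then on all $B_{t,w_t}$ in some order. Consider a node reached before this process ends. Call a group $A_t$ or $B_t$ *unused* if none of its columns has been tested.

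On this node, and on either side of any split, (B1)–(B4) show that only the pacers and the root's trigger can contribute net imbalance. The node and every zero side contain the zero row. On these cells, $m\ge100k^2\beta$ and $|d|\le2k\beta+\alpha\le3k\beta$, so
$$F\le0.09\beta,\qquad |r|\le0.03 .$$
There are three cases for the side on which the tested column equals one.

- For a column of an unused $A_t$, it contains only the first pacer. Thus $F=2\beta$ and $r=-1$.
- For a column of an unused $B_t$, it contains the second pacer and half of every node component with $\tau(v)=t$. Those components are balanced. Thus $d=2\beta$ and $4\beta\le m\le5\beta$, giving $0.8\beta\le F\le\beta$ and $r\ge0.4$.
- For any other column, it contains no pacer, and $F\le|d|\le\alpha\le\beta/6$.

By Step 1, CART splits on an unused $A$ group if there is one, and otherwise on an unused $B$ group. It remains to compare columns within a group, which we do empirically.

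In an unused $A_t$, all columns agree on the sampled rows, and each puts exactly $(p-1)s$ seed rows on its one side. The steering row is still in the node. It lies on the zero side only for $j=w_t$. The counts for any other $j$ are therefore obtained from those for $w_t$ by moving one original row to the one side. Along the line between these counts, the one side has $r\le-0.9$ and the zero side has $r\ge-0.1$. By (1), $J$ strictly decreases. So $A_{t,w_t}$ is the unique best column of its group. On its zero side, the only surviving seed block of register $t$ is $(t,w_t)$.

Now consider an unused $B_t$, after all the $A$ splits. The expected counts of sampled rows are the same for every column of the group. The surviving seed block lies on the one side for $j=w_t$ and on the zero side otherwise. All other fixed rows in the node lie on the zero side. Replacing sampled counts by their expectations changes each $J$ by at most $12n^{-2/5}$. While the seed block moves to the one side, that side has $r\ge0.3$ and the other has $r\le0.1$. By (1), the advantage of $w_t$ over any other $j$ is at least
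$$\big(\psi(0.3)-\psi(0.1)\big)\frac sn-24n^{-2/5}\ \ge\ 0.32\,n^{-1/3}-24n^{-2/5},$$
which is positive for large $n$. This completes the induction.

**Step 4: Growing the tree.** For a template node $v$, let $N_v$ be the cell with $A_{t,w_t}=B_{t,w_t}=0$ for all $t$ and, for every proper ancestor $v'$,
$$S_{v',w(v')}=\text{the branch toward }v,\qquad C_{v'}=0 .$$
Its main rows are exactly those that $T_w$ sends to $v$. We show that CART reaches every $N_v$. Step 3 proves this for the root.

The cell $N_v$ contains no pacers, no triggers of proper ancestors, and no masks of $v$ or its ancestors. Components of nodes incomparable with $v$ have been routed elsewhere. For a proper descendant $v'$, the cell tests none of $S_{v'},C_{v'},C_{(v')^-}$. After one more test, either (B3) or (B4) therefore still applies to $v'$.

Together with (B1) and (B2), this leaves only the trigger of $v$ as a possible source of imbalance in a split of $N_v$. Its surviving part has $\xi_{w(v)}=0$ and weight $\alpha/2$ in each class. In particular $F(N_v)=0$.

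A column outside $S_v$ leaves this trigger balanced by (B3). So does $S_{v,j}$ for $j\ne w(v)$, by pairwise independence. All these columns have $J=0$. The column $S_{v,w(v)}$ separates the two classes of the trigger. Since the masses of its sides satisfy $m_0+m_1\le2$,
$$J=\frac{\alpha^2}{4}\Big(\frac1{m_0}+\frac1{m_1}\Big)\ge\frac{\alpha^2}{2}.$$
Hence CART splits on $S_{v,w(v)}$.

Suppose $v$ is internal, and consider the side $N'$ with $S_{v,w(v)}=\sigma$. Let $v'$ be the corresponding child. The trigger of $v$ leaves in $N'$ a *residue* of weight $\alpha/2$, all in one class. The cancellations above still hold for every split of $N'$, because the new test is a coordinate of $x$ on main rows and is none of the columns named for a proper descendant. On either side of a split, $|d|$ thus equals the weight of the residue there.

The column $C_v$ isolates the residue together with the surviving mask of $v'$, which has mass $\alpha$. It gives
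$$J=\frac{(\alpha/2)^2}{3\alpha/2}=\frac\alpha6 .$$
The surviving ballast $R_v(\sigma)$ has four times the mass of the residue, and the same distribution on every column except $C_v$. For any other column, both sides therefore have $m\ge5|d|$, and $J\le\alpha/10$. Likewise $F(N')\le\alpha/10$. Since $\alpha/6-\alpha/10\ge\alpha^2/2$, CART splits on $C_v$. The zero side of this split is $N_{v'}$, as required.

**Step 5: Proof of (a).** For each template leaf $v$, CART splits $N_v$ on $S_{v,w(v)}$, which equals $z$ on main rows. The resulting $2(L+1)$ nodes have depth at most $D_0-1$. At each of them, greedy CART obtains at least the *pMSE* contribution of a split on $Z_i$, less $\kappa$.

Consider the $4(L+1)$ cells that these $Z_i$ splits would produce. Let $\pi_v$ be the probability of leaf $v$ under $\mathcal D$, and let $b_v=\mathbb E[(-1)^{y_i}\mid v]$, taken as zero if $\pi_v=0$. Main rows alone give $F=(1-\lambda)\pi_vb_v^2/2$ in each of the four cells belonging to $v$. Their total contribution to the *pMSE* is $(1-\lambda)V_i(T_w)$.

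By (1), auxiliary rows change this by at most $3\lambda/4$, and passing to empirical fractions changes it by at most $3(L+1)\eta$. All other leaves contribute nonnegative amounts. Thus
$$G(X_w,X^s)\ge V_i(T_w)-\lambda-3(L+1)\eta-2(L+1)\kappa\ge V_i(T_w)-\gamma .$$

**Step 6: Proof of (b).** Take any tree of depth at most $D'$. Restrict it to main rows, and refine its leaves by $(z,Z_i)$. For each of the four values of this pair, every column is a constant, a coordinate of $x$, or a possibly negated label other than $y_i$. By the calculation in Step 5, each value contributes at most $V_i^*(D')/4$. Restoring the auxiliary rows gives a population *pMSE* of at most $V_i^*(D')+3\lambda/4$.

The number of leaves with positive population or empirical mass is at most
$$M=\min\{2^{D'},\ 4|\operatorname{supp}\mathcal D|+O(Lp)\}.$$
Passing to empirical fractions adds at most $3M\eta/4$, which is below $\gamma/2$ for the stated sample sizes. ∎

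## Appendix B: Proof of Theorem 2

We first encode set cover in a template.

**Lemma 1.** *Fix integers $K,\Lambda\ge1$ and $\gamma>0$. For a suitable NP-hard problem from Proposition 1, any $K$ instances can be mapped in polynomial time to a template and an explicitly listed distribution $\mathcal D$ such that:*

1. *If instance $i$ is a No instance, then $V_i^*(\Lambda D_0)\le\gamma$.*
2. *Given Yes-case covers for any subset of the instances, one can compute in polynomial time a program $w$ with $V_i(T_w)=1/4$ for every $i$ in that subset.*

*Proof.* Put $\Gamma=48\Lambda K$. Apply Proposition 1 with $2\Gamma$, and call the resulting uncovered fraction $2\rho$. Replace each instance by disjoint copies of itself so that all have the same parameter $\ell$, the product of the original parameters. In a No instance, any $\Gamma\ell$ sets leave a fraction $\rho$ uncovered, because at least half the copies receive at most twice the average number of sets.

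Let $H$ be a constant to be chosen. The vector $x$ has $H$ independent blocks for each instance, with one coordinate per set. With probability $1/2$, a block is zero and has label $0$. Otherwise it is the incidence vector of a uniform element and has label $1$. Let $y_i$ be the parity of the labels of the blocks of instance $i$. The support has polynomial size.

The template processes the $KH$ blocks in turn. In each block it makes up to $\ell$ tests, moving on at the first answer $1$ or after the last test. One register is assigned to each block and test position, and the leaves are assigned arbitrarily. Then
$$k=h=KH\ell,\qquad L=(\ell+1)^{KH}-1,\qquad D_0\le6KH\ell .$$
Testing the sets of a cover determines a block's label. Filling all remaining registers with the index $1$ proves the second claim.

For the first claim, consider a tree of depth at most $\Lambda D_0$. At a leaf, call a block of instance $i$ *quiet* if it received at most $\Gamma\ell$ tests, all answered $0$. If those sets leave a fraction $\rho'\ge\rho$ uncovered, the conditional mean of the block's signed label is $(1-\rho')/(1+\rho')\le1-\rho$.

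On any path, at most $H/8$ blocks receive more than $\Gamma\ell$ tests. With probability at least $1-e^{-H/8}$, at least $H/4$ blocks of instance $i$ are zero, and then at least $H/8$ are quiet. A leaf is an intersection of separate events on these $H$ blocks and an event on the other instances, so the $H$ blocks are independent given the leaf. Therefore
$$4V_i^*(\Lambda D_0)\le e^{-H/8}+(1-\rho)^{H/4}.$$
A large constant $H$ completes the proof. ∎

**Upper bound.** Estimate each $u_G(X,g_i)$ from $n$ synthetic datasets, and find the smallest estimate. Return its index with probability $1-R$, and each other index with probability $R/(K-1)$. Since
$$1-R=e^\epsilon R/(K-1)+\delta,$$
this is $(\epsilon,\delta)$-DP however the index was found. The excess is at most $R/4+O(K/\sqrt n)$.

**Lower bound.** Suppose that $e_n\le R/4-2\zeta$ for some $\zeta>0$ and all large $n$. Choose a rational $\gamma\le\zeta/(K+2)$. Given a tuple of instances, apply Lemma 1 with $\Lambda=1$, followed by the construction of Section 3. Use $D=D_0$, $\kappa=\kappa_0$, and an admissible polynomial sample size that satisfies Theorem 1 and $n\ge K/\gamma$. None of these choices requires knowing a cover.

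Fix one cover for each Yes instance. When all instances other than the $i$th are Yes instances, let $w^{(i)}$ be the program computed from their covers. Let $p_i$ be the probability that the mechanism returns $i$ on $X_{w^{(i)}}$, including the randomness of $X^-$. Given those covers, $p_i$ can be estimated efficiently.

*Case 1: instance $i$ is a No instance.* Theorem 1 and Lemma 1 give
$$\mathbb E\,u_O(X_{w^{(i)}},g_i)\le2\gamma+\frac1n,\qquad \mathbb E\Big[\frac14-u_G(X_{w^{(i)}},g_j)\Big]\le\gamma+\frac1n\quad(j\ne i).$$
The bracketed quantities are nonnegative. Averaging the excess over $X^-$ therefore yields $e_n\ge(1-p_i)/4-(K+2)\gamma$, and so
$$p_i\ge1-R+4\zeta. \tag{2}$$

*Case 2: all $K$ instances are Yes instances.* The datasets $X_{w^{(1)}},\dots,X_{w^{(K)}}$ are pairwise neighbors with the same public input. Apply privacy to the output $i$ on $X_{w^{(i)}}$ and $X_{w^{(j)}}$, average over $X^-$, and sum over $i\ne j$. This gives
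$$\sum_{i\ne j}p_i\le e^\epsilon(1-p_j)+(K-1)\delta .$$
Averaging over $j$ shows that the mean of the $p_i$ is at most $1-R$. Hence
$$p_i\le1-R\quad\text{for some }i. \tag{3}$$

A *context* consists of a position $i$ and Yes instances, with their covers, for the other positions. It *certifies* an instance if placing that instance in position $i$ gives $p_i\le1-R$.

Let $W$ be any nonempty finite set of Yes instances, and draw $K$ members independently and uniformly. By (3), some fixed position is certified with probability at least $1/K$. By averaging, some context certifies at least a fraction $1/K$ of $W$.

Start with all Yes instances of length at most $N$, and repeatedly remove those certified by such a context. After $O(KN)$ contexts, none remain. Take these contexts as advice of polynomial length.

To decide an instance, estimate its $p_i$ in every context to within $\zeta$. Answer Yes if some estimate is at most $1-R+2\zeta$. With high probability a Yes instance is accepted, and by (2) a No instance is rejected. Amplifying the success probability and fixing the random bits gives polynomial-size circuits for an NP-hard problem. Thus NP ⊆ P/poly. ∎

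## Appendix C: Proofs of Theorem 3 and Corollary 1

Use the construction with $K=1$, $D=D_0$, $\kappa=\kappa_0$ and an accuracy $\gamma'\le\gamma$ to be chosen. Take $n$ admissible and large enough for Theorem 1 with $D'=\Lambda D_0$. Let
$$\bar u=\mathbb E\,u(X_0,g_1).$$
This can be estimated by simulation, without knowing any program.

Suppose some program has value $1/4$. By Theorem 1(a) and competitiveness, $\mathbb E\,u(X_w,g_1)\ge c-1/n$. Hence
$$\bar u\ge c-\Delta_n-1/n. \tag{4}$$
If the tree rule is $(\epsilon,\delta)$-DP, we also have
$$\bar u\ge e^{-\epsilon}(c-\delta/4-2/n). \tag{5}$$
Here we used that the score of a fixed tree lies in $[0,1/4]$ and changes by at most $1/n$ between neighbors.

If a conclusion of Theorem 3 fails, then (4) or (5) gives $\bar u\ge u_0$ for a constant $u_0>0$ and all large $n$. Choose $\gamma'\le\min\{\gamma,u_0/5\}$.

If instead $V_1^*(\Lambda D_0)\le\gamma'$, Theorem 1(b) gives
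$$\bar u\le2\gamma'+1/n\le u_0/2 .$$
A constant number of runs of the rule distinguishes these two situations.

**Part (a).** Lemma 1 reduces an NP-hard problem to this distinction in polynomial time. So NP ⊆ BPP.

**Part (b).** Take an instance of Proposition 2 with $\Gamma=6\Lambda$ and target $v_*$, and add the zero vector to its list. For a uniform vector $\omega$, set
$$x_j=\langle\omega,v_j\rangle,\qquad y=\langle\omega,v_*\rangle .$$
Use the complete template of height $k$, with one register per level of internal nodes. Then $D_0=4k+2\le6k$.

In the Yes case, some program tests $k$ coordinates whose parity is $y$, and its value is $1/4$. In the No case, $v_*$ lies outside the span of any $\Lambda D_0$ of the vectors. The label is then fair at every leaf, so $V_1^*(\Lambda D_0)=0$.

Both $n$ and $q$ are at most $2^{O(k)}N^{O(1)}$, and $\kappa_0$ depends only on $k$ and $\gamma'$. The reduction thus runs in time $f'(k)N^{o(k)}$ for some function $f'$, contradicting Proposition 2.

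**Part (c).** We may take $u_0=(c-c')/2$, independently of the rule. For fixed $k$, the reduction of part (b) runs in time $O(N^{b'})$, where $b'$ does not depend on $k$. By W[1]-hardness and the assumption on Clique, there is a $k$ for which the problem of Proposition 2 has no such randomized algorithm. The values $D_0$ and $\kappa_0$ for that $k$ are the required constants. ∎

**Proof of Corollary 1.** Apply Lemma 1 and Theorem 1 with $K=\Lambda=1$ and accuracy at most $\gamma/4$. The following statements hold with probability at least $1-1/n$.

In the No case, $O_D(X_0,X^s)\le\gamma/2$. Every neighbor then has $0\le G\le\gamma/2+1/n\le\gamma$, so no replacement changes $G$ by more than $\gamma$. In the Yes case, some neighbor $X_w$ has $G\ge1/4-\gamma/4$.

Compute $G(X_0,X^s)$, and answer Yes if it exceeds $\gamma/2$. Otherwise, in the Yes case, a replacement changes $G$ by at least $1/4-\gamma$. The supposed algorithm therefore decides the instance. ∎

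## Appendix D: Proof of Theorem 4

Choose $c'<c$ such that $\Delta_n\le c'$ for all large $n$. Let $\mathcal D$ be any distribution whose label is computed by a tree of depth at most $h$. Use $K=1$ and the complete template of height $h$, with a separate register for each internal node. Some program has value $1/4$.

Run the construction with a constant accuracy at most $\min\{\gamma,c-c'\}$, and with $D=D_0$ and $\kappa=\kappa_0$. For an admissible $n$ polynomial in $p$ and $2^h$, we can generate $X_0$ and $X^s$ from at most $2n$ labeled examples. Scores lie in $[-3/4,1/4]$, so (4) still holds. The classifier $f$ fitted to $(X_0,X^s)$ has expected score at least $c-c'-1/n$.

There are $2^{o(n)}$ possible classifiers, and all but a vanishing fraction of the rows are independent draws. By Hoeffding's inequality and a union bound, the largest difference between an empirical score and its population value has expectation $o(1)$. The auxiliary components contribute at most $\lambda/4$ to a population score. For large $n$, the expected population score of $f$ on main rows is therefore at least $(c-c')/2$.

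Put $\phi=1-2f$, and let $\chi$ be $+1$ on original rows and $-1$ on synthetic rows. Under the equal mixture of the two main distributions, the score is
$$\tfrac14\,\mathbb E[2\chi\phi-\phi^2]\le\tfrac12\,\mathbb E[\chi\phi].$$
In this mixture, $(z,Z_1)$ is uniform and independent of $(x,y)$, and $\chi=(-1)^{z+Z_1+y}$. The row itself is a known function of $(x,z,Z_1)$.

Draw $z$ and $Z_1$ uniformly, and draw $\theta$ uniformly from $[-1,1]$. The hypothesis
$$x\longmapsto(-1)^{z+Z_1}\operatorname{sign}\big(\phi(\operatorname{row}(x,z,Z_1))-\theta\big)$$
has expected correlation at least $c-c'$ with $(-1)^y$. With probability at least $(c-c')/2$, its correlation is at least $(c-c')/2$.

Repetition and validation on fresh examples give a weak learner with constant advantage under every distribution. Polynomial-time weak learning under every distribution implies polynomial-time PAC learning (Schapire, 1990), which proves the theorem. ∎
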